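# Joule's law for transfer entropy: the dissipation needed to carry information across a Markov jump network

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The second law of information thermodynamics charges dissipation for the difference between the transfer entropy and the backward transfer entropy. It does not charge for their size, and neighbouring systems can exchange information even in equilibrium. We prove that a charge appears with distance. In any stationary Markov jump process on finitely many finite-state sites, the entropy production rate $\sigma$ and the mutual information rate $\mathcal I$ between the trajectories of two regions satisfy $\sigma\ge\mathcal R\mathcal I^2-\mathcal I$. Here $\mathcal R$ is an effective resistance between the regions, built from the supports and rates of the reactions and the numbers of local states. The rate $\mathcal I$ bounds the full-history transfer entropy in both directions of time. On a nearest-neighbour chain of length $L$ with bounded rates and boundedly many states per site, the transfer entropy between the ends is therefore $O(\sqrt{\sigma/L}+1/L)$. With $5\mathcal I$ as the linear term, the inequality also limits two-way communication between arbitrary devices through a medium with time-dependent rates. Explicit media, in which the number of local states grows with the size, show that the coefficient of $\mathcal R\mathcal I^2$ is optimal and that a linear term is necessary.

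## Introduction

The transfer entropy (TE) [1] is a standard measure of information transmitted from one part of a stochastic system to another. It also enters the second law for a subsystem [2–4]. Ito [5] sharpened this law by subtracting the TE of the time-reversed series, called the backward transfer entropy (BTE). For bipartite Markov dynamics, the difference between TE and BTE is the information flow that the receiving subsystem must pay for with heat.

This leaves open whether TE itself has a thermodynamic price. For two adjacent systems it has none: Barato, Hartich and Seifert [6] showed that the information rate between trajectories is not bounded by the entropy production. For example, a freely flipping spin can set the flip rate of a second spin without breaking detailed balance. Then TE and BTE are positive and equal. Landauer [7] had already argued that communication has no minimal cost if it is slow enough.

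Known costs of communication concern particular schemes. Bryant and Machta [8] computed them for electrical, diffusive and acoustic signals in linear response. Freitas, Harunari and Esposito [9] treated channels whose input is switched suddenly and whose output relaxes fully. A cost per bit and per metre has been postulated as a model of circuits [10], and an Ohm-like relation has been measured in a skyrmion information circuit [11]. The general uncertainty relations for information [12,13] concern the change of an equal-time mutual information, and so they again control only the difference between TE and BTE.

In this article we bound the size of TE and BTE for arbitrary finite Markov jump networks. The medium may contain amplifiers, relays, error correction, feedback and hidden common causes. In a stationary state, an information rate $\mathcal I$ across an effective resistance $\mathcal R$ requires an entropy production rate of at least $\mathcal R\mathcal I^2-\mathcal I$. Thus an equilibrium medium carries at most $1/\mathcal R$, and much larger rates obey Joule's law. We extend the bound to communication with arbitrary devices and construct media that show its sharpness.

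The proof adapts two known ideas. One is the Cauchy–Schwarz bound on a current by entropy production and activity [14]. The other is the comparison of bulk dissipation with boundary flow on nested regions, due to Holley and Stroock [15]. We apply them to the ensemble conditioned on the records of two observers. In this ensemble BTE acts as additional dissipation, which is present even in equilibrium.

## Results

**Setting.** Let $V$ be a finite set of sites, each with finitely many states. Let $K$ be the logarithm of the number of configurations. The configuration $Z(t)$ follows a continuous-time Markov jump process made of finitely many *reactions* $\nu$.

Reaction $\nu$ has a support $V_\nu\subset V$. Its rates $w_\nu(z,z')$ depend only on the states in $V_\nu$, and it changes no site outside $V_\nu$. The sites that it can change are its *active* sites. We put $\gamma_\nu:=\max_z\sum_{z'\neq z}w_\nu(z,z')$. We write $q_\nu$ for the largest number of joint states of a proper subset of $V_\nu$. For a bond between two sites with $q$ states each, $q_\nu=q$.

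For a distribution $p(z)$, the flux, activity and entropy production rate of a reaction are

$$
j_\nu(z,z'):=p(z)w_\nu(z,z'),\qquad A_\nu:=\sum_{z,z'}j_\nu(z,z'),\qquad \sigma_\nu:=\sum_{z,z'}j_\nu(z,z')\ln\frac{j_\nu(z,z')}{j_\nu(z',z)}. \tag{1}
$$

The total $\sigma:=\sum_\nu\sigma_\nu$ is the usual entropy production rate for variables that are even under time reversal, with $k_{\rm B}=1$ [16]. Except in Theorem 2, the process is stationary. It need not be ergodic.

**Transfer entropy and information rate.** Let $\mathcal X$ and $\mathcal Y$ be disjoint nonempty sets of sites, with states $X(t)$ and $Y(t)$. Sample them at any interval $\Delta t$, and write $X_k^l$ for the samples from $k$ to $l$. The full-history rates of TE and BTE are

$$
\mathcal T_{X\to Y}:=\lim_{N\to\infty}\sum_{k=1}^{N-1}\frac{I(X_1^k;Y_{k+1}|Y_1^k)}{N\Delta t},\qquad 
\mathcal T^\dagger_{X\to Y}:=\lim_{N\to\infty}\sum_{k=1}^{N-1}\frac{I(X_{k+1}^N;Y_k|Y_{k+1}^N)}{N\Delta t}. \tag{2}
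$$

The information rate between the continuous trajectories is

$$
\mathcal I:=\limsup_{\tau\to\infty}\frac1\tau I(X_{[0,\tau]};Y_{[0,\tau]}). \tag{3}
$$

By the chain rule, each increment of $I(X_1^k;Y_1^k)$ is the sum of the two TEs and a nonnegative instantaneous term. The same holds for the reversed series. Hence

$$
\mathcal T_{X\to Y}+\mathcal T_{Y\to X}\le\mathcal I,\qquad \mathcal T^\dagger_{X\to Y}+\mathcal T^\dagger_{Y\to X}\le\mathcal I. \tag{4}
$$

**Information resistance.** We assign to each reaction the conductance

$$
g_\nu:=2A_\nu\ln^2\frac{21\,q_\nu\gamma_\nu}{A_\nu}\;\le\;2\gamma_\nu\ln^2(21q_\nu), \tag{5}
$$

with $g_\nu=0$ if $A_\nu=0$. The inequality holds because $g_\nu$ increases with $A_\nu$ on $[0,\gamma_\nu]$.

A *potential* is a function $u:V\to[-\frac12,\frac12]$ that equals $-\frac12$ on $\mathcal X$ and $\frac12$ on $\mathcal Y$. It is *admissible* if no reaction has both an active site with $u<0$ and an active site with $u>0$. With $\delta_\nu u:=\max_{V_\nu}u-\min_{V_\nu}u$, we define

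$$
D(u):=\sum_\nu g_\nu(\delta_\nu u)^2,\qquad \mathcal R:=\sup_{u\ \text{admissible}}\frac1{D(u)}. \tag{6}
$$

We assume that an admissible potential exists, which means that no reaction has active sites in both $\mathcal X$ and $\mathcal Y$. Some condition of this kind is needed. Two spins that always flip together share their exact jump times, so they have $\mathcal I=\infty$ even in equilibrium.

Suppose that all supports have at most two sites and each reaction has one active site. Then every potential is admissible, and $\mathcal R$ is the ordinary electrical resistance between $\mathcal X$ and $\mathcal Y$, by Dirichlet's principle [17]. For general reactions, any potential $v$ with $\epsilon:=\max_\nu\delta_\nu v<1$ gives

$$
\mathcal R\ge(1-\epsilon)^2/D(v), \tag{7}
$$

because $u=\operatorname{sgn}(v)(|v|-\epsilon/2)_+/(1-\epsilon)$ is admissible.

**Joule's law.** Our main result is the following (see Method and Supplementary notes 1–3).

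**Theorem 1.** *Every stationary process in the above setting satisfies*

$$
\sigma\;\ge\;\mathcal R\mathcal I^2-\mathcal I. \tag{8}
$$

*More precisely, for every $\tau>0$,*

$$
\frac{I(X_{[0,\tau]};Y_{[0,\tau]})-K}{\tau}\le\frac{1+\sqrt{1+4\mathcal R\sigma}}{2\mathcal R}\le\sqrt{\frac\sigma{\mathcal R}}+\frac1{\mathcal R}. \tag{9}
$$

Here and in Theorem 2, $\mathcal R$ may be replaced by any smaller positive number. This also covers the case $\mathcal R=\infty$.

Consider a chain with sites $0,\dots,L$, where $L\ge2$, and let $\mathcal X$ and $\mathcal Y$ be its ends. Suppose that each site has at most $q$ states and each bond carries one reaction with $\gamma_\nu\le\gamma$. Single-site reactions are unrestricted. Take a linear potential, made flat on the middle bond if $L$ is odd. It gives

$$
\mathcal I\le\sqrt{\frac{2\gamma\sigma}{L-1}}\,\ln(21q)+\frac{2\gamma\ln^2(21q)}{L-1}. \tag{10}
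$$

A fixed positive TE across a long chain therefore requires dissipation at least proportional to its length.

Now let $V\subset\mathbb Z^2$. Suppose that the rates, the numbers of local states, the diameters of the supports and the number of reactions per site are bounded. Let $\mathcal X$ lie within distance $a\ge1$ of the origin and $\mathcal Y$ beyond distance $L$. Apply Eq. (7) to $v_i=\ln(|i|/a)/\ln(L/a)-\frac12$, truncated to $[-\frac12,\frac12]$. For large $L/a$ this gives $1/\mathcal R=O(1/\ln(L/a))$.

In equilibrium, TE thus decays at least as fast as $1/L$ on such chains and as $1/\ln L$ on such planar lattices. No decay of correlations is assumed, so critical and ordered states are included.

**Backward transfer entropy as a driving force.** Let $\xi$ and $\eta$ be records of past samples of $X$ and $Y$. Let $\Sigma_\nu$ be the entropy production (1), evaluated for the joint distribution of $(\xi,Z,\eta)$. If $\sigma<\infty$, then between sampling times

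$$
\sum_\nu\Sigma_\nu=\sigma+\lim_{dt\downarrow0}\frac{I\big(\xi,\eta\,;Z(t)\,\big|\,Z(t+dt)\big)}{dt}. \tag{11}
$$

The last term is the one-step BTE of Ref. [5], taken from the records to the medium. It is the rate at which the medium forgets what was observed.

The local bounds on information currents involve $\Sigma_\nu$, so this BTE can sustain transport when $\sigma=0$. However, information that is forgotten deep inside the medium must first be carried there, through the same resistance. This feedback limits the equilibrium rate to $1/\mathcal R$.

**Communication with arbitrary devices.** We next drop stationarity. The rates may be piecewise constant functions of time, with finitely many changes in $[0,\tau]$. The active sites and the maxima $\gamma_\nu$ now refer to the whole protocol.

Two devices have memories $\xi$ and $\eta$ of any finite size. Initially $\xi$, $\eta$ and $Z$ are independent. At finitely many preset times, the first device applies an arbitrary stochastic map to $(\xi,X)$, or the second applies one to $(\eta,Y)$. These operations are free of charge.

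We evaluate Eq. (1) with the distribution of $Z(t)$ alone. We let $\sigma$ and $A_\nu$ denote the averages over $[0,\tau]$, and we compute $\mathcal R$ from these averaged activities.

**Theorem 2.** *In this setting, put $\iota:=[I(\xi(\tau);\eta(\tau))-K]/\tau$. If $\iota>0$, then*

$$
\sigma\ge\mathcal R\iota^2-5\iota. \tag{12}
$$

Suppose that the devices exchange independent, uniformly distributed messages through a fixed set of sites, with an error probability that vanishes as $\tau\to\infty$. Each device keeps its own message, so each memory finally determines both. By Fano's inequality, the sum of the two communication rates is at most $\iota+o(1)$. It is therefore asymptotically at most $\sqrt{\sigma/\mathcal R}+5/\mathcal R$, whatever code, feedback scheme or external clock is used.

**Media that attain the bound.** The quadratic term of Eq. (8) is exact on a broad class of networks (Supplementary note 4).

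**Theorem 3.** *(a) Take a sequence of connected graphs with $n$ sites, bond weights $\kappa_{ij}>0$ and terminal sets $\mathcal X,\mathcal Y$. Regard the weights as electrical conductances, and let $\epsilon$ be the largest fraction of the terminal voltage that falls across one bond. If $\epsilon\ln n\to0$, there are stationary processes on these graphs with*

$$
\mathcal R\mathcal I\to\infty,\qquad \frac{\sigma}{\mathcal R\mathcal I^2}\to1 .
$$

*They have one reaction of activity $\kappa_{ij}/2$ on each bond, single-site reactions at the terminals, and a growing number of states per site.*

*(b) Let $3/L\le s\le L/2$. There is a stationary chain of length $L$, with at most $200$ states per site and all $\gamma_\nu\le2$, such that $\sigma\le s$ and $\mathcal I\ge0.4\sqrt{s/L}$.*

Part (a) covers uniform chains, and uniform cubes of any dimension with opposite faces as terminals. Part (b) and Eq. (10) show that the best rate of such chains at dissipation budget $s$ is of order $\sqrt{s/L}$ throughout the stated range.

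**Equilibrium media.** The linear term of Eq. (8) also describes a real effect (Supplementary note 5).

**Theorem 4.** *For every even $L\ge2$, there are stationary chains of length $L$ with $\sigma=0$ and all $\gamma_\nu\le1$, of each of the following kinds.*

*(a) Each site has at most $2(2L+3)^6$ states, and $\mathcal I\ge(2/L)\ln(2L+3)$.*

*(b) Each site has at most $2^{100L+1}$ states, and $\mathcal R\mathcal I\ge4\times10^{-4}$.*

In (a), the equilibrium bound (10) is attained up to a factor $O(\ln L)$. In (b), the bound $\mathcal I\le1/\mathcal R$ is attained up to an absolute constant on arbitrarily long chains.

## Discussion

Ito's inequality makes the difference between TE and BTE a thermodynamic quantity. Theorem 1 shows that each of them also requires dissipation once it exceeds $1/\mathcal R$. The entropy produced per transmitted nat is at least $\mathcal R\mathcal I-1$. This is consistent with free communication at low rates [7] and with the absence of a bound between neighbours [6]. It also gives a general counterpart of Bennett's observation that Brownian machines dissipate in proportion to their speed [18].

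The result carries over to the other readings of TE in Ref. [5]. A gambler who bets on $Y$ and gains access to the past of $X$ increases the optimal growth rate of wealth by $\mathcal T_{X\to Y}$ [19]. In our stationary setting this gain is at most $\sqrt{\sigma/\mathcal R}+1/\mathcal R$. In time series analysis, a full-history TE above $1/\mathcal R$ proves that the medium is out of equilibrium. This test uses no time asymmetry of the data. It needs only the geometry and upper bounds on the local rates and state numbers.

We have not treated continuous variables, variables that are odd under time reversal, or quantum media. We have not determined the best coefficient of the linear term. It also remains open whether equilibrium chains with a fixed number of states per site can reach the order $1/L$.

## Method

**Outline of the proofs of Theorems 1 and 2.** An admissible potential and a level $r\in(0,\frac12)$ divide the sites into two outer parts and a middle part. Let $C(r)$ be an upper bound on the information currents through the two boundaries. Let $E(r)$ be a truncated form of the dissipation $\sum\Sigma_\nu$ in the middle part and on its boundaries. For Theorem 1 we obtain the two balances

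$$
\iota\le C(r),\qquad \iota+E(r)-\sigma\le C(r), \tag{13}
$$

where $\iota$ is the finite-time information rate. The first says that shared information must pass the boundaries. The second says that the boundaries must also supply the information forgotten in the middle. Since $C(r)$ is controlled by the square root of the dissipation at the boundaries, $E(r)$ must grow with $r$. If Eq. (8) failed, it would diverge before $r$ reached $\frac12$. Theorem 2 uses a different second balance, with $3C(r)$ on the right.

**Outline of the constructions.** Theorem 3 uses two species of coloured tokens, driven past each other along the electrical current. Theorem 4(a) uses unbiased tokens. Theorem 4(b) uses random invertible linear gates. They satisfy detailed balance, but they move an observer's uncertainty as an asymmetric exclusion process.

## Supplementary Information

**Supplementary note 1 | Entropy changes caused by one reaction.**

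We may assume $\sigma<\infty$. Let $\omega=(\xi,z,\eta)$, where $\xi$ and $\eta$ take finitely many values and are neither read nor changed by reactions. Consider an open time interval on which the rates are constant and $p(\omega)$ obeys the master equation. On this interval the support of $p$ is constant and closed under jumps.

Fix a reaction $\nu$. For pairs $\omega,\omega'$ with the same $\xi$ and $\eta$, put $\phi(\omega,\omega'):=p(\omega)w_\nu(z,z')$ and $\phi^\dagger(\omega,\omega'):=\phi(\omega',\omega)$. Because $\sigma_\nu<\infty$, $\phi$ and $\phi^\dagger$ are positive on the same ordered pairs. All sums below run over these pairs. In this note $A_\nu$, $\sigma_\nu$ and $g_\nu$ are instantaneous values. Define

$$
\Sigma_\nu:=\sum\phi\ln\frac\phi{\phi^\dagger},\qquad \chi_\nu:=\sum\frac{(\phi-\phi^\dagger)^2}{\phi+\phi^\dagger},\qquad c_\nu:=\frac12\sqrt{g_\nu\chi_\nu}.
$$

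The inequalities $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$ and $|x-y|\le x+y$ give

$$
\chi_\nu\le\Sigma_\nu,\qquad\chi_\nu\le2A_\nu. \tag{S1}
$$

**Lemma 1.** *Let $f(\omega,\omega')=-f(\omega',\omega)$ and $k\in\{1,2\}$. If $\sum\phi e^f\le\gamma_\nu q_\nu^k$, then $\sum\phi f\le kc_\nu-\chi_\nu$.*

*Proof.* Drop the index $\nu$. The case $A=0$ is trivial, so put $\lambda:=\ln(\gamma q^k/A)\ge0$. Let $\sum_+$ run over the pairs with $\phi>\phi^\dagger$. By antisymmetry,

$$
\sum\phi f=\sum\nolimits_+(\phi-\phi^\dagger)f\le\lambda\sum\nolimits_+(\phi-\phi^\dagger)+\sum\nolimits_+(\phi-\phi^\dagger)(f-\lambda)_+ .
$$

We have $\sum_+(\phi-\phi^\dagger)^2/(\phi+\phi^\dagger)=\chi/2$ and $\sum_+(\phi+\phi^\dagger)\le A$. Since $(x_+)^2\le4e^{x-2}$,

$$
\sum\nolimits_+(\phi+\phi^\dagger)(f-\lambda)_+^2\le8e^{-2}\sum\phi e^{f-\lambda}\le8e^{-2}A.
$$

The Cauchy–Schwarz inequality now gives $\sum\phi f\le(\lambda+\sqrt8/e)\sqrt{A\chi/2}$. By Eq. (S1), $\chi\le2\sqrt{A\chi/2}$. As $2+\sqrt8/e<\ln21$, we conclude that

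$$
\sum\phi f+\chi\le\sqrt{A\chi/2}\,\ln(21\gamma q^k/A)\le kc.\qquad\square
$$

A *collection* $S$ is a set of sites, possibly together with $\xi$ or $\eta$. Its value is $\omega_S$, and juxtaposition denotes union.

**Lemma 2.** *Let $S$ and $T$ be disjoint collections. Let $N$ be the number of joint states of the active sites of $\nu$ that lie in $ST$. Then*

$$
\sum\phi\,\frac{p(\omega'_T|\omega'_S)}{p(\omega_T|\omega_S)}\le\gamma_\nu N.
$$

*Proof.* Write $\sim$ for agreement outside the active sites. The flux from $(\omega_S,\omega_T)=(a,b)$ to $(a',b')$ is at most $\gamma_\nu p(a,b)$. It vanishes unless $a'\sim a$ and $b'\sim b$. The sum is therefore at most

$$
\gamma_\nu\sum_ap(a)\sum_{a'\sim a,\ p(a')>0}\ \sum_{b'}p(b'|a')\,\#\{b:b\sim b'\}\le\gamma_\nu N.\qquad\square
$$

The master equation gives $\frac{d}{dt}H(S)=\sum_\nu\dot H_\nu(S)$, where

$$
\dot H_\nu(S):=\sum\phi\ln\frac{p(\omega_S)}{p(\omega'_S)}.
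$$

This term vanishes if $S$ contains no active site of $\nu$. We use the same notation for linear combinations of entropies.

Suppose that $S\supset V_\nu$, and let $\Sigma_\nu(S)$ be the entropy production of the marginal flux on $S$. The rates of $\nu$ are functions of the variables in $S$, so

$$
\dot H_\nu(S)=\Sigma_\nu(S)-\sum\phi\ln\frac{w_\nu(z,z')}{w_\nu(z',z)}. \tag{S2}
$$

The last sum does not depend on $S$. By the log-sum inequality, $\Sigma_\nu(S)$ is nonnegative and nondecreasing in $S$. Moreover, $\Sigma_\nu(V)=\sigma_\nu$ and $\Sigma_\nu(\xi V\eta)=\Sigma_\nu$.

In particular, $\sum_\nu(\Sigma_\nu-\sigma_\nu)=-\frac d{dt}I(\xi,\eta;Z(t))$. The Markov property gives $I(\xi,\eta;Z(t+dt)|Z(t))=0$, so the chain rule yields Eq. (11).

**Supplementary note 2 | From nested boundaries to a resistance.**

Fix an admissible $u$. For $0<r<\frac12$, put

$$
P:=\{u<-r\},\qquad U:=\{|u|\le r\},\qquad Q:=\{u>r\}.
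$$

Then $\mathcal X\subset P$ and $\mathcal Y\subset Q$. We call a reaction *outer* if its support lies in $P$ or in $Q$, *inner* if its support lies in $U$, and *cut* otherwise. For numbers $\bar\chi_\nu\ge0$, define

$$
C(r):=\sum_{\nu\ \rm cut}\frac12\sqrt{g_\nu\bar\chi_\nu},\qquad E(r):=\sum_{\nu\ \rm inner\ or\ cut}\bar\chi_\nu .
$$

**Lemma 3.** *Let $\iota>0$ and $k\ge1$. Suppose that $\iota\le C(r)$ and $\iota+E(r)-\sigma\le kC(r)$ for all $r\in(0,\frac12)$. Then*

$$
\iota^2\le D(u)\,[\sigma+(2k-1)\iota].
$$

*Proof.* Put $\psi(x):=\max\{\iota,(\iota+x-\sigma)/k\}$. This function is positive and nondecreasing, and $C(r)\ge\psi(E(r))$.

Let $a_\nu$ be the distance from $0$ to the interval $[\min_{V_\nu}u,\max_{V_\nu}u]$. Reaction $\nu$ is inner or cut exactly when $a_\nu\le r$. If it is cut, this interval contains $r$ or $-r$. So it is cut on a set of levels of measure at most $\delta_\nu u$.

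Number the reactions $1,2,\dots$ in order of nondecreasing $a_\nu$. Put $E_0:=0$ and $E_\nu:=\bar\chi_1+\dots+\bar\chi_\nu$. Whenever $\nu$ is cut, $E(r)\ge E_\nu$. Hence

$$
1\le2\int_0^{1/2}\frac{C(r)}{\psi(E(r))}\,dr\le\sum_\nu\frac{\sqrt{g_\nu\bar\chi_\nu}\;\delta_\nu u}{\psi(E_\nu)} .
$$

The Cauchy–Schwarz inequality and the monotonicity of $\psi$ give

$$
1\le D(u)\sum_\nu\frac{E_\nu-E_{\nu-1}}{\psi(E_\nu)^2}\le D(u)\int_0^\infty\frac{dx}{\psi(x)^2}=D(u)\left[\frac{\sigma+(k-1)\iota}{\iota^2}+\frac k\iota\right].\qquad\square
$$

**Supplementary note 3 | Proofs of Theorems 1 and 2.**

*Proof of Theorem 1.* Fix finitely many sampling times in $[0,\tau]$. The records $\xi$ and $\eta$ start empty. At each sampling time we append $X$ to $\xi$ and $Y$ to $\eta$. Put $\iota:=[I(\xi(\tau);\eta(\tau))-K]/\tau$, and let $\bar\chi_\nu$ be the time average of $\chi_\nu$.

Fix an admissible $u$ and a level $r$. Define

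$$
F_1:=I(\xi P;Q\eta),\qquad F_2:=[H(\xi P)+H(Q\eta)-H(\xi V\eta)]-[H(P)+H(Q)-H(V)].
$$

Sampling appends to $\xi$ a function of the sites in $P$, and to $\eta$ a function of the sites in $Q$. It changes none of the entropies involved, so $F_1$ and $F_2$ are continuous in time.

Initially $F_1\le K$ and $F_2=0$. At all times $F_1\ge I(\xi;\eta)$ and

$$
F_2=F_1-I(P;Q)+I(U;\xi\eta|PQ)\ge I(\xi;\eta)-K.
$$

Thus both functions increase by at least $\tau\iota$ over $[0,\tau]$.

We now bound the contribution of each reaction between sampling times. By admissibility, a reaction has no active site in $P$ or has none in $Q$. By symmetry it suffices to treat the second case, taking outer reactions to lie in $P$. Equation (S2) and the definition of $\dot H_\nu$ give

$$
\dot F_{1,\nu}=\dot H_\nu(\xi P)-\dot H_\nu(\xi PQ\eta),\qquad 
\dot F_{2,\nu}=\sigma_\nu-\Sigma_\nu+\dot H_\nu(\xi P)-\dot H_\nu(P).
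$$

*Outer reactions.* By Eq. (S2) and the monotonicity of $\Sigma_\nu(\cdot)$,

$$
\dot F_{1,\nu}=\Sigma_\nu(\xi P)-\Sigma_\nu(\xi PQ\eta)\le0,\qquad 
\dot F_{2,\nu}=\sigma_\nu-\Sigma_\nu+\Sigma_\nu(\xi P)-\Sigma_\nu(P)\le\sigma_\nu .
$$

*Inner reactions.* Here $\dot F_{1,\nu}=0$ and $\dot F_{2,\nu}=\sigma_\nu-\Sigma_\nu\le\sigma_\nu-\chi_\nu$.

*Cut reactions.* The active sites in $P$ form a proper subset of $V_\nu$, so they have at most $q_\nu$ joint states. We have $\dot F_{1,\nu}=\sum\phi f_1$ and $\dot F_{2,\nu}=\sigma_\nu+\sum\phi f_2$, with the antisymmetric functions

$$
f_1=\ln\frac{p(z'_Q,\eta|\xi,z'_P)}{p(z_Q,\eta|\xi,z_P)},\qquad f_2=\ln\frac{\phi^\dagger}{\phi}+\ln\frac{p(\xi|z_P)}{p(\xi|z'_P)}.
$$

Lemma 2 gives $\sum\phi e^{f_1}\le\gamma_\nu q_\nu$. After exchanging $\omega$ and $\omega'$, it also gives

$$
\sum\phi e^{f_2}=\sum\phi^\dagger\frac{p(\xi|z_P)}{p(\xi|z'_P)}=\sum\phi\frac{p(\xi|z'_P)}{p(\xi|z_P)}\le\gamma_\nu q_\nu .
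$$

Lemma 1 therefore yields $\dot F_{1,\nu}\le c_\nu$ and $\dot F_{2,\nu}\le\sigma_\nu+c_\nu-\chi_\nu$.

We sum over the reactions and integrate over time. By stationarity $g_\nu$ and $\sigma_\nu$ are constant. By concavity of the square root, the time average of $c_\nu$ is at most $\frac12\sqrt{g_\nu\bar\chi_\nu}$. This proves both inequalities in Eq. (13) for every $r$.

If $\iota>0$, Lemma 3 with $k=1$ gives $\iota^2\le D(u)(\sigma+\iota)$. Optimizing over $u$ gives $\mathcal R\iota^2\le\sigma+\iota$. So in all cases $\iota\le(1+\sqrt{1+4\mathcal R\sigma})/(2\mathcal R)$. The mutual information between the trajectories is the supremum over finite sets of sampling times. This proves Eq. (9), and the limit $\tau\to\infty$ gives Eq. (8). $\square$

*Proof of Theorem 2.* Now $\xi$ and $\eta$ are the memories of the devices. We keep $F_1$ and replace $F_2$ by

$$
F_3:=H(\xi P)+H(U)+H(Q\eta)-H(\xi V\eta)=F_1+I(U;\xi PQ\eta).
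$$

By the initial independence, $F_1(0)\le F_3(0)\le K$. At time $\tau$ both functions are at least $I(\xi;\eta)$. Each device acts within $\xi P$ or within $Q\eta$. By data processing, its operations increase neither function.

Between operations and changes of rates, the bounds on $\dot F_{1,\nu}$ remain valid, because they did not use stationarity. For $F_3$ we again treat reactions with no active site in $Q$. By Eq. (S2), an outer reaction contributes $\Sigma_\nu(\xi P)-\Sigma_\nu\le0$. An inner reaction contributes $\Sigma_\nu(U)-\Sigma_\nu\le\sigma_\nu-\chi_\nu$.

A cut reaction contributes

$$
\dot F_{3,\nu}=\sum\phi\ln\frac{p(z'_U,z'_Q,\eta|\xi,z'_P)}{p(z_U,z_Q,\eta|\xi,z_P)}+\sigma_\nu+\sum\phi\ln\frac{j_\nu(z',z)\,p(z_U)}{j_\nu(z,z')\,p(z'_U)} .
$$

Its support has at least two sites, and hence at most $q_\nu^2$ joint states. By Lemmas 2 and 1, the first sum is at most $2c_\nu-\chi_\nu$.

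Let $f$ be the logarithm in the last sum. It depends only on $z$ and $z'$. Exchanging them gives $\sum\phi e^f=\sum\phi\,p(z'_U)/p(z_U)$. Since $V_\nu\not\subset U$, Lemma 2 with empty $S$ bounds this by $\gamma_\nu q_\nu$. So the last sum is at most $c_\nu$, and $\dot F_{3,\nu}\le\sigma_\nu+3c_\nu-\chi_\nu$.

The conductance (5) is concave in $A_\nu$ on $[0,\gamma_\nu]$. By the Cauchy–Schwarz and Jensen inequalities, the time average of $c_\nu$ is at most $\frac12\sqrt{g_\nu\bar\chi_\nu}$, with $g_\nu$ evaluated at the averaged activity. Integration gives $\iota\le C(r)$ and $\iota+E(r)-\sigma\le3C(r)$. Lemma 3 with $k=3$ proves Eq. (12). $\square$

**Supplementary note 4 | Proof of Theorem 3.**

We use two elementary facts. For any discrete variable $\Theta$ of finite entropy,

$$
I(X_{[0,\tau]};Y_{[0,\tau]})\ge I(X_{[0,\tau]};Y_{[0,\tau]}|\Theta)-H(\Theta). \tag{S3}
$$

Also, a random word of mean length $l$ over $k$ letters has entropy at most $(l+1)\ln(k+1)$. This follows by appending an end symbol to obtain a prefix code.

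In all our constructions, the contents of terminal sites are occasionally *replaced*. Each terminal site has an extra bit that flips at every replacement there and is otherwise unchanged. Replacements can thus be read from the terminal trajectories.

**Lemma 4.** *Suppose that each of $n$ sites holds one token with one of $m$ colours. Tokens move by swaps and are replaced at the terminals, at rates that do not depend on the colours. New colours are independent and uniform. Let $\rho$ be the mean total rate of replacements. If tokens born on one side are removed on the other at a long-time mean rate of at least $J$, then*

$$
\mathcal I\ge J\ln m-\rho\ln(2n+1).
$$

*Proof.* Label the initial tokens $1,\dots,n$, and let each new token inherit the label of the token it replaces. Let $\Theta$ list the side and label of every replacement in $[0,\tau]$, in chronological order. Then $H(\Theta)\le(\rho\tau+1)\ln(2n+1)$.

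The word $\Theta$ matches each birth with the corresponding removal. Given $\Theta$, the colours of the tokens that crossed are independent and uniform, and each of the two trajectories determines them. Equation (S3) completes the proof. $\square$

*The medium.* Let $v$ be the harmonic potential for the weights $\kappa_{ij}$, and put $G:=\sum_{\{i,j\}}\kappa_{ij}(v_i-v_j)^2$. Choose $b>0$ with $b\epsilon<1$, and put $d_i:=b\sum_j\kappa_{ij}(v_j-v_i)$. By harmonicity and the maximum principle, $d_i\ge0$ on $\mathcal X$, $d_i\le0$ on $\mathcal Y$, and $d_i=0$ elsewhere. Summation by parts gives $\sum_{\mathcal X}d_i=\sum_{\mathcal Y}|d_i|=bG$.

Each token has a sign as well as a colour. The reactions are as follows.

- A positive token at $i$ and a negative token at a neighbour $j$ swap at rate $\kappa_{ij}[1+b(v_j-v_i)]$.
- At $i\in\mathcal X$, a negative token is replaced by a positive one at rate $2d_i$, and a positive token by a negative one at rate $d_i$.
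- At $i\in\mathcal Y$, the same holds with $|d_i|$ and with the signs exchanged.

Let $s_i=\pm1$ be the sign at site $i$. For any configuration, the sum of the incoming rates minus the sum of the outgoing rates is $-\sum_is_id_i$ for the swaps and $\sum_is_id_i$ for the replacements. So the uniform distribution is stationary.

A bond with $\beta:=b|v_i-v_j|$ has activity $\kappa_{ij}/2$ and entropy production $\kappa_{ij}\beta\operatorname{artanh}\beta$. The replacements at site $i$ produce $\frac12|d_i|\ln2$. Since $\operatorname{artanh}\beta\le\beta/(1-\beta^2)$,

$$
\sigma\le Gb^2\left[\frac1{1-b^2\epsilon^2}+\frac{\ln2}b\right]. \tag{S4}
$$

In $\mathcal X$, positive tokens are born at mean rate $bG$ and removed at mean rate $bG/2$. At most $n$ tokens are present at any time. So positive tokens cross from $\mathcal X$ to $\mathcal Y$ at rate at least $bG/2$. The same holds for negative tokens from $\mathcal Y$ to $\mathcal X$.

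*Part (a).* Lemma 4 applies with $J=bG$ and $\rho=3bG$. Each bond has $q_\nu\le4m$ and $\gamma_\nu\le2\kappa_{ij}$, so $g_\nu\le\kappa_{ij}\ln^2(336m)$. Together with Eq. (7), this gives

$$
\mathcal I\ge bG\,[\ln m-3\ln(2n+1)],\qquad\mathcal R\ge\frac{(1-\epsilon)^2}{G\ln^2(336m)} .
$$

Since $\epsilon\ln n\to0$, we can choose $m$ and $b$ so that $\ln m/\ln n\to\infty$, $b/\ln m\to\infty$ and $b\epsilon\to0$. Then $\mathcal R\mathcal I\ge(1-o(1))\,b/\ln m\to\infty$. By Eq. (S4),

$$
\sigma\le(1+o(1))\,Gb^2\le(1+o(1))\,\mathcal R\mathcal I^2 .
$$

Theorem 1 supplies the matching lower bound.

*Part (b).* Take the chain with $\kappa_{ij}=1$, so that $G=\epsilon=1/L$. Tokens of equal sign cannot pass each other. Hence the positive tokens that cross from $\mathcal X$ to $\mathcal Y$ are removed in the order of their births. The same holds for the negative tokens that cross the other way.

This permits a shorter $\Theta$. Consider the replacements that create a positive token in $\mathcal X$ or a negative token in $\mathcal Y$. For each of them, record whether the removed token was born on the other side, and whether the new token is removed on the other side by time $\tau$. This gives one word for each side, over four letters and of mean length $bG\tau$. By order preservation, these words match births with removals for the two classes of crossing tokens. As in Lemma 4, we obtain $\mathcal I\ge bG(\ln m-2\ln5)$.

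Choose $m=50$ and $b=\sqrt{sL/3}$. Then $b\ge1$ and $b^2\epsilon^2\le1/6$, so Eq. (S4) gives $\sigma\le3b^2/L=s$. Finally, $\mathcal I\ge(b/L)\ln2\ge0.4\sqrt{s/L}$. $\square$

**Supplementary note 5 | Proof of Theorem 4.**

Both media have symmetric rates. The uniform distribution is therefore stationary, and $\sigma=0$.

*Part (a).* Let each bond swap its tokens at rate $1$, and let each end replace its token at rate $1/L$. Let $\theta_k$ be the long-time probability that the token at site $k$ was born at site $0$. The current $J_0$ of such tokens satisfies

$$
J_0=\frac{1-\theta_0}L=\theta_{k-1}-\theta_k=\frac{\theta_L}L\qquad(1\le k\le L).
$$

Thus $J_0=1/(3L)$, and the same rate holds in the opposite direction. Lemma 4 with $J=2/(3L)$, $\rho=2/L$ and $m=(2L+3)^6$ gives the claim.

*Part (b).* The construction uses the idea of random linear network coding [20]. Its description by an exclusion process parallels the motion of stabilizer endpoints in random Clifford circuits [21].

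Each site holds a packet in $\mathbb F_2^m$. At rate $1$, each bond applies a uniformly random matrix from $GL_2(\mathbb F_2)$ to its two packets. At rate $1/6$, each end replaces its packet by a uniformly random one.

Let $\alpha$ be the list of packets removed and inserted at site $0$ during $[0,\tau]$. Let $\alpha'$ be the corresponding list at site $L$. These lists are functions of the two trajectories.

Let $\Theta$ contain one word for each site. The word lists the operations on that site in order, each given as a replacement or as a side and a matrix. At most twelve letters are needed, so

$$
H(\Theta)\le\left[(2L+\tfrac13)\tau+L+1\right]\ln13. \tag{S5}
$$

These words determine the linear map from the initial and inserted packets to the removed packets. Conditioning $(\alpha,\alpha')$ on $\Theta$ is therefore equivalent to conditioning on the complete schedule of operations. Given the schedule, the $m$ bit positions are independent copies of one linear system on $\mathbb F_2^{L+1}$.

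Given also the part of $\alpha$ seen so far, the state of each copy is uniform on a coset of a subspace $W$. Initially $W$ is the whole space. A gate acts linearly on $W$. A replacement at site $L$ enlarges $W$ to its span with the unit vector of that site. A replacement at site $0$ changes $W$ to $W\cap\{z_0=0\}$.

Put $W_k:=W\cap\{z_0=\dots=z_{k-1}=0\}$, with $W_0:=W$. Define the occupation numbers

$$
n_k:=\dim W_k-\dim W_{k+1}\in\{0,1\},\qquad 0\le k\le L.
$$

A replacement at site $L$ sets $n_L=1$, and a replacement at site $0$ sets $n_0=0$. Neither changes any other occupation number.

A gate on the bond $(k-1,k)$ preserves $\dim W_l$ for every $l\ne k$. The projection of $W_{k-1}$ onto the two coordinates of this bond has dimension $n_{k-1}+n_k$. If this dimension is $1$, the gate sends the spanning vector to each of the three nonzero vectors with equal probability. Two of them have a nonzero coordinate at $k-1$.

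The numbers $n_k$ thus form an irreducible exclusion process, with hopping rates $2/3$ to the left and $1/3$ to the right. Its uniform distribution is stationary, because the incoming minus the outgoing rates sum to

$$
\tfrac13(n_0-n_L)+\tfrac16(1-2n_0)+\tfrac16(2n_L-1)=0 .
$$

Let $N$ be the mean number of replacements at site $0$ in $[0,\tau]$. Let $M$ be the mean number of those that occur while $n_0=1$. Then $M/\tau\to\frac16\cdot\frac12=\frac1{12}$.

Given the schedule and the earlier part of $\alpha$, a removed packet is uniform if $n_0=1$ and determined otherwise. Every inserted packet is uniform. Hence $H(\alpha|\Theta)=(N+M)m\ln2$. By mirror symmetry, $H(\alpha'|\Theta)$ has the same value.

Given $\Theta$, both lists are functions of the initial and inserted packets. So $H(\alpha,\alpha'|\Theta)\le(2N+L+1)m\ln2$, and

$$
I(\alpha;\alpha'|\Theta)\ge(2M-L-1)\,m\ln2 .
$$

Equations (S3) and (S5) now give

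$$
\mathcal I\ge\frac{m\ln2}6-\left(2L+\frac13\right)\ln13 .
$$

For $m=100L$, this is at least $5L$. Each bond has $\ln(21q_\nu)\le72L$, so $g_\nu\le2(72L)^2$. Since $L$ is even, the linear potential is admissible, and it gives $\mathcal R\ge1/(10368L)$. Therefore $\mathcal R\mathcal I\ge5/10368>4\times10^{-4}$. $\square$
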